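# Elimination-Based Edge Augmentation: An Approximation Scheme for the Kirchhoff Index

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kirchhoff index $\mathcal K_G$ of a connected graph adds up the effective resistances of all vertex pairs. We consider the problem of choosing $k$ additional edges that make it smallest, with parallel edges permitted. For small $k$, the guarantees of Yalamanchili and Bhaskara (2026) exceed the budget and lose at least a constant factor, and the greedy heuristic has unbounded ratio. We give a $(1+\epsilon)$-approximation that adds exactly $k$ edges and runs in time $\widetilde O(m)\cdot\mathrm{poly}(k/\epsilon)+(k/\epsilon)^{O(k)}$ on graphs with $m$ edges. It rests on a structural theorem: every graph has an efficiently computable set of $O(k/\epsilon^3)$ vertices that contains all the endpoints of a $(1+\epsilon)$-optimal solution. This holds for arbitrary edge weights and demands. The set is found by random Gaussian elimination, guided by a discrete curvature. We also prove that the problem is APX-hard, and that the exponent $O(k)$ is optimal under the Exponential Time Hypothesis.

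## 1 INTRODUCTION

Effective resistance is a distance on the vertices of a graph that rewards both short routes and many routes [Doyle and Snell, 1984]. Its sum over all pairs, the Kirchhoff index, is a standard measure of how well a network is connected. For a graph with $n$ vertices and Laplacian $\mathcal L_G$, it equals $n\,\mathrm{Tr}(\mathcal L_G^\dagger)$.

The *augmentation* problem, which goes back to [Ghosh et al., 2008], asks for $k$ edges whose addition minimizes this quantity. It is NP-hard [Kooij and Achterberg, 2023], and exhaustive search examines about $n^{2k}$ solutions.

Our starting point is [Yalamanchili and Bhaskara, 2026a]. They obtain an $O(k)$-approximation with $2k$ edges. Allowing parallel edges, they also obtain a $(4+\delta)$-approximation with $O(k\log(k/\delta))$ edges, and they ask whether ratio $1+\delta$ is possible. In their experiments, a heuristic that only considers edges among $2k$ cluster centers does almost as well as unrestricted greedy search. This suggests a structural question: *can one always find $O(k)$ vertices that support a nearly optimal solution?* We show that one can.

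**Related work and applications.** Column subset selection gives Kirchhoff index at most $2(1+1/\epsilon)\mathrm{OPT}+n(n-1)$ with $2(1+\epsilon)k$ non-parallel edges [Yalamanchili and Bhaskara, 2026b]. Both of these papers pass to a single-source objective, which already costs a factor of two. Fast versions of greedy were developed by [Predari et al., 2023, Zhou et al., 2025], but the ratio of greedy is unbounded for every fixed $k\ge2$ [Balic, 2026]. The problem is also a case of A-optimal experimental design with prior information. In that area, $(1+\epsilon)$ guarantees require $k=\Omega(n/\epsilon)$ [Nikolov et al., 2022].

Our results are analogs of centroid sets [Matoušek, 2000] and linear-time approximation schemes [Kumar et al., 2010] for $k$-means. The small instance we produce is a lossy kernel in the spirit of [Lokshtanov et al., 2017].

### 1.1 Our Results and Techniques

An *augmentation* is a multiset $F$ of at most $k$ unit edges, and $G+F$ is the resulting multigraph. This is the model in which the question about $1+\delta$ was posed.

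**Theorem 1.** *Let $G$ be a connected unweighted graph with $m$ edges, let $k\ge1$ and $\epsilon\in(0,1/2]$, and let $\mathcal K^*$ be the minimum of $\mathcal K_{G+F}$ over augmentations $F$. There is a randomized algorithm with running time*
$$\widetilde O(m)\cdot \mathrm{poly}(k/\epsilon)+(k/\epsilon)^{O(k)}$$
*that outputs $k$ edges $F$ such that $\mathcal K_{G+F}\le(1+\epsilon)\mathcal K^*$ with probability at least $2/3$.*

For fixed $\epsilon$, the time is nearly linear when $k$ is constant, and polynomial when $k=O(\log n/\log\log n)$.

The main ingredient applies to any objective $\mathrm{Tr}(W\mathcal L_{G+F}^\dagger)$ with $W\succeq0$ and $W\mathbf 1=0$. This includes every nonnegative weighted sum of effective resistances.

**Theorem 2.** *Given a connected weighted graph, such a matrix $W$, and $\epsilon\in(0,1]$, Algorithm 1 uses $O(n^3)$ arithmetic operations and returns a random set $X$ of $O(k/\epsilon^3)$ vertices. The best augmentation with all endpoints in $X$ has expected cost at most $1+\epsilon$ times the optimum.*

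We delete vertices one at a time by taking Schur complements. If an optimal solution uses the deleted vertex $u$, we let that endpoint take one step of the random walk and keep the currents on the new edges unchanged. The resulting loss is governed by the demand at $u$ and by the *excess* of $u$, which is its expected degree in a random spanning tree minus two. A tree has average degree below two, so the excesses have negative sum. We use this to choose a random vertex, out of the $N$ remaining, whose deletion has expected relative loss $O(k^{1/3}N^{-4/3})$. These losses form a convergent series, so the final size does not depend on $n$.

Finally, we show that neither the approximation nor the exponential term can be removed.

**Theorem 3.** *The following hold for the Kirchhoff index of unweighted graphs, whether or not parallel edges are allowed.*

1. *For some constant $\epsilon_0>0$, it is NP-hard to achieve ratio $1+\epsilon_0$ with $k$ edges.*
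2. *The exact problem is W[1]-hard with parameter $k$. Under the Exponential Time Hypothesis (ETH), no algorithm achieves ratio $1+\epsilon$ for every $\epsilon$ in time $f(k)(n/\epsilon)^{o(k)}$, for any computable $f$.*

For randomized algorithms, one uses the randomized forms of these assumptions.

Our upper bounds do use parallel edges. If these are forbidden, one can discard the repeated copies from our output. A unit electrical flow sends at most one unit directly between any two vertices, so this raises each effective resistance by at most $k$. The result is a simple graph with Kirchhoff index at most $(1+\epsilon)\mathcal K^*+k\binom n2$.

## 2 PRELIMINARIES

A *network* $H$ is a connected graph with at least two vertices and conductances $c_{xy}$. We write $d_u=\sum_xc_{ux}$. For a vector $b\perp\mathbf 1$, let $\mathcal E_H(b)=b^\top\mathcal L_H^\dagger b$, so that $R_H(u,v)=\mathcal E_H(e_u-e_v)$. The set of endpoints of $F$ is $V(F)$, and $|V(F)|\le2k$.

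**Thomson's Principle.** The value $\mathcal E_H(b)$ is the minimum of the energy $\sum_ef_e^2/c_e$ over flows $f$ with net outflow vector $b$ [Doyle and Snell, 1984].

**Instances.** A *demand matrix* is a matrix $W\succeq0$ with $W\mathbf 1=0$. It can be written as $W=\sum_a aa^\top$ for a finite family of *demand vectors* $a\perp\mathbf 1$. In the instance $(H,W)$,
$$\mathrm{cost}(F)=\mathrm{Tr}(W\mathcal L_{H+F}^\dagger)=\sum_a\mathcal E_{H+F}(a).$$
The Kirchhoff index is the case $W=nI-\mathbf 1\mathbf 1^\top$.

**Definition 4.** *The load and the excess of a vertex $u$ in $(H,W)$ are*
$$\ell_u=\frac{W_{uu}}{d_u},\qquad \mu_u=\sum_xc_{ux}R_H(u,x)-2 .$$

The number $-\mu_u/2$ is the resistance curvature of [Devriendt and Lambiotte, 2022]. Shorting all vertices other than $u$ shows that $R_H(u,x)\ge1/d_u$ for $x\neq u$. Foster's theorem [Foster, 1949] states that the sum of $c_{xy}R_H(x,y)$ over all edges is the number of vertices minus one. Therefore
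$$\mu_u\ge-1\quad\text{for all }u,\qquad \sum_u\mu_u=-2. \tag{1}$$

**Reduced Instances.** Fix an instance $(G,W)$ on vertex set $V$, and let $X\subseteq V$ with $|X|\ge2$. Let $\Pi_X(x,v)$ be the probability that the random walk from $v$ first meets $X$ at $x$. Thus $\Pi_X^\top q$ is the harmonic extension of $q\in\mathbb R^X$.

The matrix $\Pi_X\mathcal L_G\Pi_X^\top$ is the Schur complement of $\mathcal L_G$ onto $X$, and it is the Laplacian of a network $G_X$. Put $W_X=\Pi_XW\Pi_X^\top$, and let $\mathrm{cost}_X$ denote cost in the *reduced instance* $(G_X,W_X)$. Harmonic extensions compose, so the reduction can be done one vertex at a time. The next fact is standard; see Appendix A.1.

**Lemma 5.** *There is a number $\beta_X\ge0$ such that $\mathrm{cost}(F)=\beta_X+\mathrm{cost}_X(F)$ whenever $V(F)\subseteq X$. Also, $R_{G_X}(u,v)=R_G(u,v)$ for $u,v\in X$.*

Let $\mathrm{OPT}(X)$ be the minimum of $\mathrm{cost}(F)$ subject to $V(F)\subseteq X$. Since $\beta_X\ge0$, losing a given factor in the reduced instance loses at most that factor in the original one.

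**Fast Estimates.** Section 4 uses the following consequence of known Laplacian algorithms, derived in Appendix A.2. We write $A\approx_\theta B$ for $e^{-\theta}B\preceq A\preceq e^\theta B$.

**Lemma 6.** *Let $G$ be unweighted, let $W=nI-\mathbf 1\mathbf 1^\top$, and let $1/\mathrm{poly}(n)\le\theta\le1/100$. The following can be computed with high probability.*

1. *In time $\widetilde O(m/\theta^4)$, a network $\tilde H$ on $X$ with $\mathcal L_{\tilde H}\approx_\theta\mathcal L_{G_X}$, and estimates of the loads and excesses of $(\tilde H,W_X)$ satisfying*
$$\ell_u/2\le\hat\ell_u\le2\ell_u,\qquad \hat\mu_u\ge\mu_u,\qquad \sum_u\hat\mu_u\le10\theta|X|.$$
2. *In time $\widetilde O(m|X|^2)$, a demand matrix $\tilde W\approx_\theta W_X$.*

## 3 A LINEAR KERNEL USING ELIMINATION

This section proves Theorem 2. We have not tried to optimize constants.

**Algorithm Outline.** Each step protects a few vertices of large load. If the other vertices have enough negative excess in total, we delete one of them with probability proportional to its negative excess. If they do not, (1) forces most vertices to have small excess, and we delete one of those uniformly at random. As in the contraction algorithm of [Karger, 1993], randomness makes it unlikely that a step harms a fixed optimal solution. Write $\mu_u^-=\max(-\mu_u,0)$.

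**Algorithm 1** Random Elimination

```
Input: instance (G, W), parameters k, ε
X ← V
while N := |X| > N₀ := ⌈(2400/ε)³ k⌉ do
    Compute the loads ℓ and excesses μ of (G_X, W_X)
    t ← ⌈k^(1/3) N^(2/3)⌉
    Call the 3t vertices of largest load heavy, and the rest light
    σ ← sum of μ⁻_u over light u
    if σ ≥ t then
        Pick a light u with probability μ⁻_u / σ
    else
        Pick u uniformly among light vertices with μ_u ≤ 16t/N
    X ← X \ {u}
end while
Output: X
```

Let $F^{u\to x}$ be obtained from $F$ by replacing every occurrence of the endpoint $u$ by $x$ and dropping loops. It is again an augmentation. The following lemma is the center of the analysis.

**Lemma 7** (Moving an Endpoint)**.** *For every instance $(H,W)$ and augmentation $F$, there are numbers $s_u\ge0$ with the following properties.*

1. *$\sum_us_u\le2\,\mathrm{cost}(F)$, and $s_u=\ell_u$ for $u\notin V(F)$.*
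2. *If $u\in V(F)$ and $x$ is chosen with probability $c_{ux}/d_u$, then*
$$\mathbb E[\mathrm{cost}(F^{u\to x})]-\mathrm{cost}(F)\le\Delta_u:=\ell_u-s_u+(1+\mu_u)\big(\sqrt{\ell_u}+\sqrt{s_u}\big)^2 .$$

*Proof.* For a demand vector $a$, let $p=\mathcal L_{H+F}^\dagger a$ be its potential. The electrical flow routes $b=\mathcal L_Hp$ on the edges of $H$, with energy $\mathcal E_H(b)=p^\top\mathcal L_Hp$. It routes $j=a-b$ on the edges of $F$. Define $s_u$ to be the sum of $b_u^2/d_u$ over all demand vectors.

If $u\notin V(F)$, then $j_u=0$, and so $s_u=\ell_u$. By Cauchy–Schwarz,
$$\sum_u\frac{b_u^2}{d_u}\le\sum_u\sum_xc_{ux}(p_u-p_x)^2=2p^\top\mathcal L_Hp\le2\,\mathcal E_{H+F}(a).$$
Summing over $a$ proves the first part.

For the second part, we construct a flow for $a$ in $H+F^{u\to x}$. Each edge of $F$ keeps its current when it is moved, and loops are dropped. These edges now route $j-j_u(e_u-e_x)$, and their energy has not increased. We route the remainder, $b+j_u(e_u-e_x)$, electrically in $H$. By Thomson's principle, the cost of $a$ grows by at most
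$$\mathcal E_H\big(b+j_u(e_u-e_x)\big)-\mathcal E_H(b)=2j_u(p_u-p_x)+j_u^2R_H(u,x).$$
We have $\sum_xc_{ux}(p_u-p_x)=b_u$ and $j_u=a_u-b_u$. The expectation of the right side is therefore
$$\frac{2j_ub_u+(\mu_u+2)j_u^2}{d_u}=\frac{a_u^2-b_u^2+(1+\mu_u)(a_u-b_u)^2}{d_u}.$$
Now sum over $a$. The triangle inequality gives $\sum_a(a_u-b_u)^2/d_u\le(\sqrt{\ell_u}+\sqrt{s_u})^2$, and $1+\mu_u\ge0$ by (1). □

**Observation 8.** *If $\mu_u<0$, then $\Delta_u\le\ell_u/|\mu_u|$. If $\mu_u\le\delta$ for some $\delta\in(0,1]$, then $\Delta_u\le3\delta s_u+5\ell_u/\delta$.*

*Proof.* Omitting subscripts, $\Delta=\mu s+2(1+\mu)\sqrt{\ell s}+(2+\mu)\ell$. For $\mu<0$ this is a concave quadratic in $\sqrt s$, with maximum $\ell\big((1+\mu)^2/|\mu|+2+\mu\big)=\ell/|\mu|$. For $\mu\le\delta\le1$ it is at most $\delta s+4\sqrt{\ell s}+3\ell$, and $4\sqrt{\ell s}\le2\delta s+2\ell/\delta$. □

The two bounds correspond to the two branches of the algorithm.

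**Lemma 9.** *In an iteration that starts with a set $X$ of size $N$,*
$$\mathbb E[\mathrm{OPT}(X\setminus\{u\})]\le\big(1+400\,k^{1/3}N^{-4/3}\big)\,\mathrm{OPT}(X).$$

*Proof.* By Lemma 5, we may work in the reduced instance. Let $F$ be optimal there, with cost $C$. Put $\gamma=(k/N)^{1/3}\le1/2400$. Then
$$k\le\gamma N\le t\le2\gamma N\le N/16,\qquad kN/t^2\le\gamma .$$
We must bound the expected loss by $400\gamma C/N$. There is no loss if $u\notin V(F)$. If $u\in V(F)$, the loss is at most $\Delta_u$, because $F^{u\to x}$ avoids $u$.

At least $3t-2k\ge t$ heavy vertices lie outside $V(F)$. Their loads sum to at most $2C$ by Lemma 7. Hence
$$\ell_u\le2C/t\quad\text{for every light }u. \tag{2}$$

*Case 1: $\sigma\ge t$.* A light vertex $u\in V(F)$ with $\mu_u<0$ contributes at most
$$\frac{|\mu_u|}{\sigma}\cdot\frac{\ell_u}{|\mu_u|}\le\frac{2C}{t^2}$$
to the expected loss. The total is at most $4kC/t^2\le4\gamma C/N$.

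*Case 2: $\sigma<t$.* Every heavy vertex has $\mu_u^-\le1$, so $\sum_u\mu_u^-<4t$. By (1), the positive excesses also sum to less than $4t$. Thus fewer than $N/4$ vertices have excess above $\delta:=16t/N\le1$. The algorithm therefore chooses among at least $N-3t-N/4\ge N/2$ vertices. By Observation 8, Lemma 7 and (2), the expected loss is at most
$$\frac2N\left(3\delta\cdot2C+2k\cdot\frac5\delta\cdot\frac{2C}t\right)=\frac{2C}N\left(\frac{96t}N+\frac{5kN}{4t^2}\right)\le\frac{400\gamma C}N .$$
□

**Running time of Algorithm 1.** By Lemma 5, the effective resistances need to be computed only once. Deleting a vertex updates $G_X$ and $W_X$ in $O(N^2)$ operations. The total is $O(n^3)$.

*Proof of Theorem 2.* The output has at most $N_0=O(k/\epsilon^3)$ vertices. Applying Lemma 9 conditionally in each iteration bounds $\mathbb E[\mathrm{OPT}(X)]$ by $\mathrm{OPT}(V)$ times
$$\exp\Big(400k^{1/3}\sum_{N>N_0}N^{-4/3}\Big)\le\exp\big(1200(k/N_0)^{1/3}\big)\le e^{\epsilon/2}\le1+\epsilon .$$
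□

**Corollary 10.** *For any instance $(G,W)$ and $\epsilon\in(0,1/2]$, an augmentation of cost at most $(1+4\epsilon)\mathrm{OPT}(V)$ can be found with probability at least $3/4$ in $O(n^3)+(k/\epsilon)^{O(k)}$ operations.*

*Proof.* The difference $\mathrm{OPT}(X)-\mathrm{OPT}(V)$ is nonnegative. By Markov's inequality, it is at most $4\epsilon\,\mathrm{OPT}(V)$ with probability at least $3/4$. Extra edges never increase the cost, so it suffices to try all multisets of exactly $k$ pairs from $X$. There are at most $(eN_0^2/k)^k$ of them, and each is evaluated in the reduced instance in $O(N_0^3)$ operations. □

## 4 NEARLY LINEAR TIME

To prove Theorem 1, it remains to replace the $O(n^3)$ term. We first shrink the vertex set to size $\mathrm{poly}(k\log n/\epsilon)$ by deleting many vertices at once. We may assume $k/\epsilon\le n$, since otherwise Corollary 10 is already fast enough.

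**Algorithm Outline.** Each round finds many vertices of small excess and small load. Among them it chooses a set that a random walk leaves quickly. For this last step we borrow the random selection of diagonally dominant subsets from [Kyng et al., 2016].

**Algorithm 2** Batch Elimination

```
Input: unweighted graph G, parameters k, ε
η ← ε / (13000 k ln n);  X ← V
while N := |X| > 32/η⁵ do
    Compute the network and estimates of Lemma 6(1), with θ = η²
    if at least ηN vertices have estimated excess ≤ 0
        then δ ← η²  else δ ← 4η
    S ← vertices of estimated excess ≤ δ
    S' ← the ⌈|S|/2⌉ vertices of S of smallest estimated load
    repeat
        Mark each vertex of S' independently with probability 1/4
        B ← marked vertices for which at most half of the weighted
            degree in the computed network goes to marked vertices
    until |B| ≥ |S'|/16
    X ← X \ B
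end while
Output: X
```

**Lemma 11.** *Let $(H,W)$ have optimum $C>0$, and let $\delta\in(0,1]$. Suppose that every $u\in B$ satisfies*
$$\mu_u\le\delta,\qquad\ell_u\le\delta^2C,\qquad\sum_{x\in B}c_{ux}\le d_u/2 .$$
*Then some augmentation with no endpoint in $B$ has cost at most $e^{46k\delta}C$.*

*Proof.* Let $F$ minimize $\Psi(F)=\ln\mathrm{cost}(F)+23\delta\,|V(F)\cap B|$ over all augmentations. Comparison with an optimal solution gives $\ln\mathrm{cost}(F)\le\ln C+46k\delta$.

Suppose that $u\in V(F)\cap B$, and move $u$ to a random neighbor $x$ as in Lemma 7. Since $s_u\le2\,\mathrm{cost}(F)$, Observation 8 gives $\Delta_u\le11\delta\,\mathrm{cost}(F)$. By concavity, the first term of $\Psi$ grows by at most $11\delta$ in expectation.

The count $|V(F)\cap B|$ cannot grow. It drops if $x\notin B$, which has probability at least $1/2$. The expected change in $\Psi$ is thus at most $11\delta-23\delta/2<0$, contradicting the choice of $F$. □

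The next lemma says that the loss in a round is proportional to its progress.

**Lemma 12.** *If the guarantees of Lemma 6 hold in a round, then $|B|\ge\delta N/(256\eta)$ and $\mathrm{OPT}(X\setminus B)\le e^{48k\delta}\,\mathrm{OPT}(X)$.*

*Proof.* If $\delta=\eta^2$, then $|S|\ge\eta N$. Otherwise, fewer than $\eta N$ of the estimates $\hat\mu_u$ are negative, and each is at least $-1$. The positive estimates then sum to at most $\eta N+10\eta^2N\le2\eta N$, so $|S|\ge N/2$. In both cases,
$$|S|\ge\eta N\qquad\text{and}\qquad|S|\ge\delta N/(8\eta).$$
Since $|B|\ge|S|/32$, the first claim follows.

Let $F$ be optimal for $(\tilde H,W_X)$, with cost $C>0$. At least $\lfloor|S|/2\rfloor-2k\ge\eta N/4$ vertices of $S\setminus S'$ lie outside $V(F)$. By Lemma 7, one of them has load at most $8C/(\eta N)$. Load estimates are accurate within a factor of two, so each $u\in S'$ satisfies
$$\ell_u\le\frac{32C}{\eta N}\le\eta^4C\le\delta^2C .$$
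Thus Lemma 11 applies to $B$ in $(\tilde H,W_X)$. Passing from $G_X$ to $\tilde H$ and back loses a further factor $e^{2\eta^2}\le e^{2k\delta}$. □

*Proof of Theorem 1.* Run Algorithm 2. Each round decreases $\ln|X|$ by at least $\delta/(256\eta)$, so the values of $\delta$ over all rounds sum to at most $256\eta\ln n$. There are therefore $O(\eta^{-1}\log n)$ rounds, and with high probability Lemma 6 succeeds in all of them. The output satisfies
$$\mathrm{OPT}(X)\le e^{48\cdot256\,k\eta\ln n}\,\mathcal K^*\le e^\epsilon\mathcal K^* .$$

By Markov's inequality, a marked vertex belongs to $B$ with probability at least $1/2$. Hence $\mathbb E|B|\ge|S'|/8$, and each attempt of the inner loop succeeds with probability at least $1/16$. We may thus stop after $O(\log n)$ attempts, with negligible failure probability. The total time is $\widetilde O(m)\cdot\mathrm{poly}(k/\epsilon)$.

Now $|X|\le32/\eta^5$. Within the same time bound, compute $\tilde H$ and $\tilde W$ from Lemma 6 with $\theta=\epsilon/100$. Costs in $(\tilde H,\tilde W)$ agree with $\mathrm{cost}_X$ up to a factor $e^{\pm2\theta}$. Apply Corollary 10 to this instance, in time $O(|X|^3)+(k/\epsilon)^{O(k)}$.

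With probability at least $2/3$, the resulting $k$ edges give Kirchhoff index at most $(1+4\epsilon)e^{\epsilon+4\theta}\mathcal K^*$. Rescaling $\epsilon$ by a constant completes the proof. □

## 5 LIMITS OF APPROXIMATION

We prove both parts of Theorem 3 with one reduction from Partial Vertex Cover. Let $\Gamma$ be a graph with $N$ vertices and maximum degree $d$, and let $1\le k<N$. Let $\xi$ be the minimum number of edges that remain after deleting $k$ vertices of $\Gamma$.

For an integer $D>d$, put $T=64D^3N^2$ and $r=T^2$. Construct an unweighted graph $G$ as follows.

- Replace each edge of $\Gamma$ by a path with $r$ edges.
- Add a vertex $z$. Join each $v\in V(\Gamma)$ to $z$ by $D-\deg_\Gamma(v)$ internally disjoint paths with $r$ edges.
- Let $n_0$ be the number of vertices so far, and put $w=Tn_0$. Attach $w$ leaves to each $v\in V(\Gamma)$, and $Tw$ leaves to $z$.

Define $\phi(F)=\frac1r\sum_{v\in V(\Gamma)}R_{G+F}(v,z)$. The leaves make the Kirchhoff index nearly proportional to $\phi$. The proof is a count of pairs, given in Appendix A.3.

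**Lemma 13.** *Every augmentation satisfies $\big|\mathcal K_{G+F}/(Tw^2r)-\phi(F)\big|\le15N^2/T$.*

**Lemma 14.** *We have*
$$N-k+\frac{2\xi}{D^2}\le D\min_F\phi(F)\le N-k+\frac{2\xi}{D(D-d)}+\frac{DN}r .$$
*The upper bound is achieved by $k$ distinct non-edges of $G$.*

*Proof.* The function $\phi$ is the cost for the demand vectors $(e_v-e_z)/\sqrt r$. A vertex $u$ outside $V(\Gamma)\cup\{z\}$ has load zero and at most two neighbors. Both properties persist when other such vertices are eliminated. Since $c_{ux}R(u,x)\le1$, we have $\mu_u\le0$, and Lemma 7 gives $\Delta_u=\mu_us_u\le0$. All these vertices can therefore be eliminated without loss. So some minimizer $F$ has its endpoints in $V(\Gamma)\cup\{z\}$.

The reduced Laplacian, grounded at $z$, is $(DI-A)/r$, where $A$ is the adjacency matrix of $\Gamma$. Contract the edges of $F$, which can only lower resistances. Let $P_1,\dots,P_q$ be the resulting classes that do not contain $z$, so that $q\ge N-k$. Let $U$ have columns $\mathbf 1_{P_i}/\sqrt{|P_i|}$, and put $M=U^\top AU$.

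The resistance from $P_i$ to $z$ is now $\frac r{|P_i|}[(DI-M)^{-1}]_{ii}$. The matrix $M$ is entrywise nonnegative and $\|M\|\le d<D$. Its Neumann series gives
$$D\phi(F)\ge\mathrm{Tr}\big((I-M/D)^{-1}\big)\ge q+\mathrm{Tr}(M^2)/D^2 .$$
If $e_{ij}$ counts the edges of $\Gamma$ between $P_i$ and $P_j$, then $e_{ij}^2\ge e_{ij}$, and so
$$\mathrm{Tr}(M^2)\ge\sum_{i\ne j}\frac{e_{ij}}{|P_i||P_j|}.$$
The right side is twice the expected number of edges spanned by one independent uniform vertex from each class. Any $q\ge N-k$ vertices span at least $\xi$ edges. This proves the lower bound.

For the upper bound, join $z$ to a set $S$ of $k$ vertices whose deletion leaves $\xi$ edges. Let $\lambda_i$ be the adjacency eigenvalues of $\Gamma-S$, so that $\sum_i\lambda_i=0$ and $\sum_i\lambda_i^2=2\xi$. If the new edges were contracted, $D\phi$ would equal
$$\sum_i\frac D{D-\lambda_i}=\sum_i\Big(1+\frac{\lambda_i}D+\frac{\lambda_i^2}{D(D-\lambda_i)}\Big)\le N-k+\frac{2\xi}{D(D-d)} .$$
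The unit electrical flow from $v$ to the contracted vertex delivers nonnegative amounts, of total at most one, to the vertices of $S$. Forwarding them along the new edges adds energy at most one. This increases $\phi$ by at most $N/r$. □

*Proof of Theorem 3.* Let $\mathcal K^*$ be the optimum, with or without parallel edges, and put $\Lambda=D\mathcal K^*/(Tw^2r)$. Since $16DN^2/T=1/(4D^2)$, the two lemmas give
$$2\xi-\frac14\le D^2(\Lambda-N+k)\le\frac{2\xi D}{D-d}+\frac14 . \tag{3}$$

*Part 1.* There is a constant $c>0$ such that, for graphs of maximum degree three, it is NP-hard to distinguish vertex cover number at most $k$ from vertex cover number at least $k+cN$ [Berman and Karpinski, 1999]. In the first case $\xi=0$, and in the second $\xi\ge cN$. Take $D=4$. By (3), the two cases give
$$\Lambda\le N-k+\tfrac1{64}\qquad\text{and}\qquad\Lambda\ge N-k+\tfrac{cN}8-\tfrac1{64},$$
respectively. For large $N$, these differ by a factor greater than $1+c/16$.

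*Part 2.* Take $D=N^4$. The right side of (3) is then at most $2\xi+5/4$, and $\Lambda\le N$. A $(1+\epsilon)$-approximation with $\epsilon=1/(4N^9)$ overestimates the middle term by at most $1/4$. It yields a number in $[2\xi-\frac14,\,2\xi+\frac32]$, which determines $\xi$.

Computing $\xi$ solves Independent Set with the same parameter, by the reduction of [Guo et al., 2007]. Namely, attach pendant vertices so that all original vertices have a common degree $h\ge2$. Then $k$ vertices cover $kh$ edges exactly when they form an independent set of original vertices.

Independent Set is W[1]-hard, and under ETH it has no $f(k)N^{o(k)}$-time algorithm [Chen et al., 2006]. Both $n$ and $1/\epsilon$ are polynomial in $N$, so the claims follow. □

## 6 CONCLUSION

For any fixed accuracy, the search for $k$ edges that minimize the Kirchhoff index can be confined to $O(k)$ vertices. This gives an approximation scheme that respects the budget, with a running time whose exponent is optimal under ETH. Our argument may merge endpoints, and a purely multiplicative scheme without parallel edges remains open. We also do not know the best dependence of the kernel size on $\epsilon$, or whether time $2^{O(k)}\mathrm{poly}(n)$ is possible for fixed $\epsilon$.

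**References**

[Balic, 2026] Balic, N. Unbounded cost-ratio gaps and cost-gain separation for greedy Kirchhoff-index edge augmentation. arXiv:2612.14559.

[Berman and Karpinski, 1999] Berman, P. and Karpinski, M. On some tighter inapproximability results. In *ICALP*.

[Chen et al., 2006] Chen, J., Huang, X., Kanj, I. A., and Xia, G. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72(8).

[Devriendt and Lambiotte, 2022] Devriendt, K. and Lambiotte, R. Discrete curvature on graphs from the effective resistance. *Journal of Physics: Complexity*, 3(2).

[Doyle and Snell, 1984] Doyle, P. G. and Snell, J. L. *Random Walks and Electric Networks*. Mathematical Association of America.

[Durfee et al., 2017] Durfee, D., Kyng, R., Peebles, J., Rao, A. B., and Sachdeva, S. Sampling random spanning trees faster than matrix multiplication. In *STOC*.

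[Foster, 1949] Foster, R. M. The average impedance of an electrical network. In *Reissner Anniversary Volume: Contributions to Applied Mechanics*.

[Ghosh et al., 2008] Ghosh, A., Boyd, S., and Saberi, A. Minimizing effective resistance of a graph. *SIAM Review*, 50(1).

[Guo et al., 2007] Guo, J., Niedermeier, R., and Wernicke, S. Parameterized complexity of vertex cover variants. *Theory of Computing Systems*, 41(3).

[Karger, 1993] Karger, D. R. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. In *SODA*.

[Kooij and Achterberg, 2023] Kooij, R. E. and Achterberg, M. A. Minimizing the effective graph resistance by adding links is NP-hard. *Operations Research Letters*, 51(6).

[Kumar et al., 2010] Kumar, A., Sabharwal, Y., and Sen, S. Linear-time approximation schemes for clustering problems in any dimensions. *Journal of the ACM*, 57(2).

[Kyng et al., 2016] Kyng, R., Lee, Y. T., Peng, R., Sachdeva, S., and Spielman, D. A. Sparsified Cholesky and multigrid solvers for connection Laplacians. In *STOC*.

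[Lokshtanov et al., 2017] Lokshtanov, D., Panolan, F., Ramanujan, M. S., and Saurabh, S. Lossy kernelization. In *STOC*.

[Matoušek, 2000] Matoušek, J. On approximate geometric $k$-clustering. *Discrete & Computational Geometry*, 24(1).

[Nikolov et al., 2022] Nikolov, A., Singh, M., and Tantipongpipat, U. Proportional volume sampling and approximation algorithms for A-optimal design. *Mathematics of Operations Research*, 47(2).

[Predari et al., 2023] Predari, M., Berner, L., Kooij, R., and Meyerhenke, H. Greedy optimization of resistance-based graph robustness with global and local edge insertions. *Social Network Analysis and Mining*, 13(1).

[Spielman and Srivastava, 2008] Spielman, D. A. and Srivastava, N. Graph sparsification by effective resistances. In *STOC*.

[Spielman and Teng, 2014] Spielman, D. A. and Teng, S.-H. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM Journal on Matrix Analysis and Applications*, 35(3).

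[Yalamanchili and Bhaskara, 2026a] Yalamanchili, P. and Bhaskara, A. Clustering-based edge augmentation for minimizing the Kirchhoff index. In *AISTATS*.

[Yalamanchili and Bhaskara, 2026b] Yalamanchili, P. and Bhaskara, A. Graph augmentation for minimizing effective resistances using column subset selection. arXiv:2612.12105.

[Zhou et al., 2025] Zhou, X., Zehmakan, A. N., and Zhang, Z. Efficient algorithms for minimizing the Kirchhoff index via adding edges. *IEEE Transactions on Knowledge and Data Engineering*.

# Appendix

## A Missing Proofs

### A.1 Proof of Lemma 5

*Proof.* Let $Y=V\setminus X$, and let $\mathcal L_{YY}$ be the corresponding block of $\mathcal L_G$. Every potential can be written uniquely as $p=\Pi_X^\top q+y$, with $y$ supported on $Y$. The vector $\mathcal L_G\Pi_X^\top q$ vanishes on $Y$, and the edges of $F$ lie in $X$. Hence
$$2a^\top p-p^\top\mathcal L_{G+F}\,p=\big(2(\Pi_Xa)^\top q-q^\top\mathcal L_{G_X+F}\,q\big)+\big(2a_Y^\top y-y^\top\mathcal L_{YY}y\big).$$
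Maximizing over $q$ and $y$ gives
$$\mathcal E_{G+F}(a)=\mathcal E_{G_X+F}(\Pi_Xa)+a_Y^\top\mathcal L_{YY}^{-1}a_Y.$$
The last term is nonnegative and does not depend on $F$. Summing over demand vectors proves the first claim. Taking $F=\emptyset$ and $a=e_u-e_v$ proves the second. □

### A.2 Proof of Lemma 6

*Proof.* We use three known results, each of which holds with high probability.

- A network $\tilde H$ on $X$ with $\widetilde O(|X|/\theta^2)$ edges and $\mathcal L_{\tilde H}\approx_\theta\mathcal L_{G_X}$ can be computed in time $\widetilde O(m+n/\theta^2)$ [Durfee et al., 2017].
- After $\widetilde O(m/\theta^2)$ preprocessing, an estimate $\hat R(u,v)$ within a factor $e^{\pm\theta}$ of $R_G(u,v)$ can be obtained for any pair in time $O(\theta^{-2}\log n)$ [Spielman and Srivastava, 2008].
- A symmetric diagonally dominant system with $O(m)$ nonzero entries can be solved to inverse-polynomial accuracy in time $\widetilde O(m)$ [Spielman and Teng, 2014].

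Let $\tilde c$ be the conductances of $\tilde H$, and set $\hat\mu_u=e^{2\theta}\sum_x\tilde c_{ux}\hat R(u,x)-2$. The estimates $\hat R$ are within $e^{\pm2\theta}$ of $R_{\tilde H}$, so
$$\mu_u+2\le\hat\mu_u+2\le e^{4\theta}(\mu_u+2).$$
By (1), $\sum_u\hat\mu_u\le2|X|(e^{4\theta}-1)\le10\theta|X|$.

For $q\in\mathbb R^X$ with harmonic extension $p$, we have
$$q^\top W_Xq=\sum_{\{u,v\}\subseteq V}(p_u-p_v)^2\ge\sum_{\{u,v\}\subseteq X}(q_u-q_v)^2 .$$
Thus the diagonal entries of $W_X$, and its eigenvalues on $\mathbf 1^\perp$, are at least one. Inverse-polynomial additive accuracy therefore suffices in what follows.

The entry $(W_X)_{uu}$ is the squared norm of row $u$ of $\sqrt n\,\Pi_X(I-\mathbf 1\mathbf 1^\top/n)$. By the Johnson–Lindenstrauss lemma, applying this matrix to $O(\log n)$ random vectors estimates all these entries within a factor of two. Each application takes one linear solve, since $\Pi_Xb=b_X-\mathcal L_{XY}\mathcal L_{YY}^{-1}b_Y$. Dividing by the degrees in $\tilde H$ gives $\hat\ell$.

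For the second part, compute $\Pi_X$ with $|X|$ solves, form $\Pi_XW\Pi_X^\top$ in time $O(n|X|^2)$, and project onto $\mathbf 1^\perp$ on both sides. □

### A.3 Proof of Lemma 13

*Proof.* Every vertex is within distance $2r$ of $z$, so all effective resistances are at most $4r$. Call the leaves attached to $z$ the $z$-leaves. After division by $Tw^2r$, the pairs of vertices contribute at most the following amounts.

- Pairs consisting of a $z$-leaf and a leaf of some $v\in V(\Gamma)$ have resistance at most $R_{G+F}(v,z)+2$. They contribute at most $\phi(F)+2N/r$.
- Pairs of $z$-leaves have resistance at most two. They contribute at most $T/r=1/T$.
- Pairs consisting of a $z$-leaf and one of the first $n_0$ vertices contribute at most $4n_0/w=4/T$.
- All other pairs lie among at most $(N+1)w$ vertices. They contribute at most $2(N+1)^2/T$.

The sum is at most $\phi(F)+15N^2/T$.

For the lower bound, a leaf outside $V(F)$ is still a leaf in $G+F$. So for each $v\in V(\Gamma)$, at least $(w-2k)(Tw-2k)\ge Tw^2(1-4/T)$ pairs of the first kind have resistance at least $R_{G+F}(v,z)$. Since $\phi(F)\le N$, these pairs contribute at least $\phi(F)-4N/T$. □
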